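\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Until}[1]{\mathbin{\mathcal{U}^{#1}}}
\newcommand{\Glob}{\mathcal{G}}
\newcommand{\Fin}{\mathcal{F}}
\newcommand{\Next}{\mathcal{X}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\zero}{\mathsf{zero}}

\title{LTL with a Commutative Language Parameter Is Decidable Exactly When the Parameter Is Regular}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In Extended LTL, CTL, CTL$^+$ and CTL$^*$, the until operator carries a language that constrains the actions it spans. These logics are decidable for regular and for visibly pushdown parameters. We determine which \emph{counting constraints} they can accommodate. Let $L$ be any commutative language, that is, any condition on how often each action occurs. We prove that satisfiability of LTL extended by $L$, over infinite traces, is decidable if and only if $L$ is regular. The same holds for satisfiability of CTL, CTL$^+$ and CTL$^*$, and for model checking LTL and CTL$^*$ against finite systems. The lower bound uses $L$ as its only non-regular parameter and needs neither the complement of $L$ nor past operators. In particular, LTL with an until whose length must lie in a fixed set $S\subseteq\N$ is decidable exactly when $S$ is ultimately periodic.
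\end{abstract}

\section{Introduction}
Classical temporal logics are poor at counting. Wolper \cite{Wolper} observed that LTL cannot even refer to every second position of a trace, and he repaired this with operators defined by regular grammars. Many natural requirements remain out of reach, for instance \textit{At the next checkpoint, there will have been as many acknowledgements as requests}. To study non-regular requirements systematically, Axelsson et al.\ \cite{Axelsson} attached formal languages to the modalities of CTL. Gutsfeld, M\"uller-Olm and Dielitz \cite{GMD} did the same for LTL, CTL$^+$ and CTL$^*$. They proved these three logics decidable for visibly pushdown parameters and undecidable for deterministic context-free ones.

Their undecidability proof encodes a problem instance in the parameters, so it says little about any particular language. Someone who needs one specific constraint may still hope that adding just this constraint is harmless. For dynamic logic, the corresponding question goes back to Harel, Pnueli and Stavi \cite{HPS}. Even for one-letter languages it has been approached through particular families, such as the powers of two \cite{HP} and Fibonacci-like sequences \cite{HS}.

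In this paper, we answer the question for temporal logics and all \emph{commutative} languages. These are the conditions that depend only on the number of occurrences of each action. They include all constraints on length, on accumulated weights and on frequencies, whether Presburger-definable or not. We show that every non-regular commutative language makes satisfiability undecidable for all four logics, and model checking against finite systems undecidable for LTL and CTL$^*$. For these problems, the decidable counting constraints are therefore precisely the Boolean combinations of thresholds and congruences on the counts of individual actions. As in \cite{GMD}, traces are infinite, and our proof depends on this.

The difficulty is that we know nothing about the parameter except that it is not regular. It may be a set of lengths that resembles a random set, or one like the Thue--Morse set, in which every local pattern recurs with bounded gaps. We use two ideas. First, four marked positions suffice to force one interval of a trace to be longer than an earlier one. Second, ever longer intervals allow us to copy counters in a way that may fail, but fails only finitely often on values below any fixed bound. This weak guarantee is enough for undecidability. To construct models of the resulting formulae, we use the multiple recurrence theorem of Furstenberg and Weiss.

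Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:logics} defines the logics and states the main theorem. Section~\ref{sec:lines} extracts from a non-regular parameter the structure that we need. Section~\ref{sec:counters} uses it to simulate counters. Sections~\ref{sec:sat} and~\ref{sec:mc} treat satisfiability and model checking. We close with related work and open questions.

\section{Preliminaries}\label{sec:prelim}
We write $[i,j]$ and $[i,j)$ for intervals of integers. A map $g$ from an interval to $\{0,1\}$ is regarded as a word, and its restrictions to finite subintervals are its \emph{factors}. It has \emph{period} $q\ge1$ if $g(i)=g(i+q)$ whenever both sides are defined. The set $\{0,1\}^\Z$ of bi-infinite words is a compact metrisable space under the product topology, and the shift is a homeomorphism of it.

\begin{theorem}[Furstenberg and Weiss \cite{FW}]\label{thm:FW}
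Let $T_1,\dots,T_k$ be commuting homeomorphisms of a non-empty compact metric space $Y$. There are $z\in Y$ and integers $s_n\to\infty$ such that $T_i^{s_n}z\to z$ for each $i$.
\end{theorem}

Let $\Sigma$ be a finite set of actions. A language $L\subseteq\Sigma^*$ is \emph{commutative} if it is closed under permuting the letters of a word. A Kripke Transition System (KTS) has an initial state, transitions labelled by actions, and states labelled by sets of atomic propositions. Every state has a successor. Each infinite path yields a \emph{trace} $(P_0,c_0)(P_1,c_1)\cdots$, where $P_i$ is the label at position $i$ and $c_i$ is the action leading from position $i$ to position $i+1$.

The \emph{instructions} for a counter $r$ are $\inc_r$, $\dec_r$ and $\zero_r$. The \emph{effect} $\Delta_r(\tau)$ of an instruction $\tau$ on $r$ is $1$ for $\inc_r$, $-1$ for $\dec_r$, and $0$ otherwise. A \emph{two-counter machine} is a finite graph with an initial vertex whose edges are labelled by instructions for counters $1$ and $2$. Each vertex has no outgoing edge, or one edge labelled $\inc_r$, or two edges labelled $\dec_r$ and $\zero_r$. A path from the initial vertex is \emph{feasible} if, starting from the values $(0,0)$, no counter becomes negative and $\zero_r$ occurs only when $r$ is $0$. The machine \emph{halts} if its feasible paths have bounded length. Halting is $\Sigma^0_1$-complete \cite{Minsky}.

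\section{Logics}\label{sec:logics}
Fix a language $L\subseteq\Sigma^*$. Formulae refer to it by name, so it need not be computable. The formulae of LTL[$L$] are given by
\[
\varphi ::= ap\mid\neg\varphi\mid\varphi\land\varphi\mid\varphi\Until{K}\varphi ,
\]
where $K$ is $L$, $\Sigma^*$, $\Sigma$, or $\{c\}$ for an action $c$. The formula $\varphi\Until{K}\psi$ holds at position $i$ of a trace if there is $k\ge i$ such that $\psi$ holds at $k$, $\varphi$ holds on $[i,k)$, and $c_i\cdots c_{k-1}\in K$. The parameters other than $L$ provide the ordinary operators $\mathcal U$, $\Fin$, $\Glob$, $\Next$, as well as $\Next^c\varphi\equiv true\Until{\{c\}}\varphi$.

The logic CTL$^*$[$L$] adds the path quantifiers $E$ and $A$. In its fragment CTL$^+$[$L$], a quantifier is applied to a Boolean combination of untils between state formulae. In CTL[$L$], it is applied to a single such until. These are the logics of \cite{Axelsson,GMD}, restricted to the parameters above. A formula is \emph{satisfiable} if it holds in some KTS, finite or not. For LTL[$L$], this means that it holds on some trace.

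\begin{theorem}[\cite{GMD}]\label{thm:reg}
With regular parameters, satisfiability is in PSPACE for LTL and in 2EXPTIME for CTL$^*$. Model checking against finite KTS is in PSPACE for both.
\end{theorem}

Our main result is a converse for commutative languages.

\begin{theorem}\label{thm:main}
For every commutative language $L$, the following are equivalent.
\begin{enumerate}
\item $L$ is regular.
\item Satisfiability is decidable for one (equivalently, each) of LTL[$L$], CTL[$L$], CTL$^+$[$L$] and CTL$^*$[$L$].
\item Model checking against finite KTS is decidable for one (equivalently, each) of LTL[$L$] and CTL$^*$[$L$].
\end{enumerate}
\end{theorem}

From now on, unless stated otherwise, $L$ is commutative and not regular.

\section{Non-Regular Counting Parameters}\label{sec:lines}
We first reduce the number of dimensions to one. Given an action $a$ and a word $w\in\Sigma^+$, define the \emph{line} $f_w\colon\N\to\{0,1\}$ by $f_w(n)=1$ iff $a^nw\in L$.

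\begin{lemma}\label{lem:letter}
The action $a$ can be chosen such that for all $m\ge0$ and $p\ge1$, there are a line $f$ and $n\ge m$ with $f(n)\ne f(n+p)$.
\end{lemma}
\begin{proof}
Otherwise, every action $a$ has numbers $m_a,p_a$ for which this fails. By commutativity, adding $p_a$ copies of $a$ to a word with more than $m_a$ copies of $a$ does not affect membership in $L$. So membership depends only on the count of each action up to a threshold and modulo a constant, and $L$ is regular. \qed
\end{proof}

Fix such an action $a$. A finite word over $\{0,1\}$ is \emph{admissible} if it occurs as a factor of a line. Since $f_{aw}(n)=f_w(n+1)$, every admissible word is even a prefix of a line. We distinguish two cases throughout.

\begin{description}
\item[The breakable case.] For some $p\ge1$, there are arbitrarily long admissible words that do not have period $p$, but do so once their last letter is deleted. We fix such a $p$.
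\item[The rigid case.] There is no such $p$. Then for every $q\ge1$ there is $R(q)\ge q$ with the following property: if an admissible word has a prefix of length $R(q)$ with period $q$, then the whole word has period $q$. Indeed, consider its shortest prefix without period $q$.
\end{description}

The next lemma provides the word from which our models will be built.

\begin{lemma}\label{lem:z}
There is $z\in\{0,1\}^\Z$, all of whose factors are admissible, with the following properties. In the breakable case:
\begin{enumerate}[leftmargin=3em]
\item[\rm(B)] $z(i)=z(i-p)$ for all $i<0$, and $z(0)\ne z(-p)$.
\end{enumerate}
In the rigid case:
\begin{enumerate}[leftmargin=3em]
\item[\rm(R1)] For every $s\ge1$, there are arbitrarily large $i$ with $z(i)\ne z(i-s)$.
\item[\rm(R2)] For every finite $I\subseteq\Z$, there is $s\ge1$ with $z(i-s)=z(i)=z(i+s)$ for all $i\in I$.
\end{enumerate}
\end{lemma}
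\begin{proof}
In the breakable case, take longer and longer words as in the definition. Place the last letter of each at index $0$, and continue to the right along a line in which the word occurs. Any limit point of the resulting words has admissible factors and satisfies (B).

In the rigid case, let $Y$ consist of the bi-infinite words whose factors are admissible and which, for every $q$, have no factor of length $R(q)$ with period $q$. This set is closed and shift-invariant. We show that it is non-empty. For $k\ge1$, Lemma~\ref{lem:letter} gives a line $f$ and $n>2k$ with $f(n)\ne f(n+k!)$. Suppose that the restriction of $f$ to $[0,2k]$ had a factor of length $R(q)$ with period $q\le k$. By rigidity, $f$ would have period $q$ from the start of this factor onwards, which is impossible because $q$ divides $k!$. So there is no such factor. Centring these restrictions at $0$ and taking a limit point as $k\to\infty$ gives an element of $Y$.

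Every element of $Y$ satisfies (R1). Theorem~\ref{thm:FW}, applied to the shift and its inverse, gives an element satisfying (R2). \qed
\end{proof}

\section{Counters for LTL[$L$]}\label{sec:counters}
\subsection{Limit Runs}
We begin with a problem about counters that remains undecidable under a very weak notion of simulation. A \emph{program} is a B\"uchi automaton whose letters are the instructions for four counters. Let $\tau=\tau_0\tau_1\cdots$ be a sequence of such instructions. Consider vectors $v_0,v_1,\ldots\in\N^4$ with $v_j(r)=v_{j+1}(r)=0$ whenever $\tau_j=\zero_r$. Step $j$ is \emph{exact for $r$} if
\[
v_{j+1}(r)=v_j(r)+\Delta_r(\tau_j).
\]
The vectors form a \emph{run} of $\tau$ if all steps are exact for all counters. They form a \emph{limit run} if for every $C$ and every $r$, all but finitely many steps $j$ with $v_{j+1}(r)\le C$ are exact for $r$. There is no condition on $v_0$.

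\begin{lemma}\label{lem:program}
From a two-counter machine $M$, one can compute a program $\mathcal P$ such that:
\begin{enumerate}
\item If $M$ does not halt, then $\mathcal P$ accepts a sequence that has a run and contains each $\zero_r$ infinitely often.
\item If $M$ halts, then no sequence accepted by $\mathcal P$ has a limit run.
\end{enumerate}
\end{lemma}
\begin{proof}
The program executes longer and longer computations of $M$ backwards. For an instruction $\sigma$, let $\bar\sigma$ be obtained by exchanging $\inc$ and $\dec$. A \emph{round of size $n$} is a word of the form
\begin{align*}
&\inc_1^{\,k_1}\;\inc_2^{\,k_2}\;\zero_\beta\;
(\bar\sigma_n\,\dec_\alpha\,\inc_\beta)\cdots(\bar\sigma_1\,\dec_\alpha\,\inc_\beta)\\
&\qquad\inc_\beta\;\zero_\alpha\;\zero_1\;\zero_2 ,
\end{align*}
where $k_1,k_2\ge0$ and $\sigma_1\cdots\sigma_n$ labels a path of $M$ from its initial vertex. The program accepts the infinite concatenations of rounds in which $(\alpha,\beta)$ alternates between $(3,4)$ and $(4,3)$. This set is effectively $\omega$-regular.

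If $M$ does not halt, let the $n$-th round use a feasible path of length $n$, and let $(k_1,k_2)$ be the values reached by this path. This sequence has a run in which round $n$ starts with value $n$ in counter $\alpha$ and $0$ in the others.

Now let all feasible paths have length at most $h$, and suppose that an accepted sequence has a limit run. Discard finitely many rounds, so that every remaining step $j$ with $v_{j+1}(r)\le h+1$ is exact for $r$. Read a remaining round of size $n$ backwards from its final zero tests. While we pass $\bar\sigma_1,\dots,\bar\sigma_{\min(n,h+1)}$, counters $1$ and $2$ stay at most $h+1$ by induction, so all these steps are exact for them. Hence $\sigma_1\cdots\sigma_{\min(n,h+1)}$ is feasible, and $n\le h$.

Consider two consecutive remaining rounds, of sizes $n$ and $n'$. The counter $\beta$ of the first round is tested for zero, incremented $n+1$ times, decremented $n'$ times, and tested for zero again. Read backwards, its value rises to $n'\le h$ and then falls, so these steps are exact for it as well. Thus $n'=n+1$. The sizes therefore grow without bound, a contradiction. \qed
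\end{proof}

\subsection{Layouts}
A layout is an abstract description of the traces that our formulae will define. Such a trace consists of blocks of $a$-actions. Whether the word from a position $t$ in one block to a position $u$ in the next belongs to $L$ depends only on the difference of their coordinates. The logic will observe this for every $t$, but only for a fixed number of marked positions $u$.

A \emph{layout} for an instruction sequence $\tau$ consists of the following data for each $j\ge0$:
\begin{itemize}
\item a finite interval $B_j\subseteq\Z$, called \emph{layer $j$};
\item an admissible word $g_j$ on the interval $\{t-u\mid t\in B_j,\ u\in B_{j+1}\}$;
\item elements $\ell_j<b_j<e_j<m_j$ of $B_j$;
\item for each counter, elements $x_j\le y_j$ and $x'_j\le y'_j$ of $B_j$.
\end{itemize}
We call these elements \emph{anchors}, and $W_j=[\ell_j,m_j]$ the \emph{window} of layer $j$. For $u,u'\in B_{j+1}$, let
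\[
D_j(u,u')=\{t\in B_j\mid g_j(t-u)\ne g_j(t-u')\}
\]
be the set of points of layer $j$ at which $u$ and $u'$ \emph{disagree}. The windows must satisfy, for every $j$:
\begin{enumerate}[leftmargin=3em]
\item[(W)] $D_j(\ell_{j+1},b_{j+1})\cap W_j=\emptyset$ and $D_j(e_{j+1},m_{j+1})\cap W_j=\{m_j\}$.
\end{enumerate}
The remaining conditions concern each counter $r$ separately, and we omit $r$ from the notation. The \emph{value} of the counter in layer $j$ is
\[
v_j=\max(y_j-x_j,\;y'_j-x'_j).
\]
Put $\delta_j=\Delta_r(\tau_j)$, $X_j=D_j(x_{j+1},x'_{j+1})$ and $Y_j=D_j(y_{j+1},y'_{j+1})$. For every $j$, we require:
\begin{enumerate}[leftmargin=3em]
\item[(C1)] If $\tau_j=\zero_r$, then $v_j=v_{j+1}=0$.
\item[(C2)] If $\tau_j\ne\zero_r$, then $x_j$ is the least element of $X_j$ that is at least $\ell_j$, and $y_j+\delta_j$ is the least element of $Y_j$ that is at least $\ell_j$. Both exceed $m_j$.
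\item[(C3)] In the breakable case, $x'_j=x_j+p$ and $y'_j=y_j+p$. In the rigid case, if $\tau_j\ne\zero_r$, then $x'_j\in X_j$ and $Y_j\cap[x'_j,y'_j+\delta_j)=\emptyset$.
\end{enumerate}
Intuitively, the two intervals $[x,y]$ and $[x',y']$ of layer $j+1$ should have the same length $d$. Then $Y_j$ is $X_j$ shifted by $d$, and (C2) reads off this shift. In the rigid case, nothing directly enforces equal lengths. However, (C3) keeps the second interval short, and a long window will expose any difference between two short intervals.

\subsection{From Layouts to Limit Runs}
\begin{lemma}\label{lem:window}
In every layout, $|W_{j+1}|>|W_j|$ for all $j$.
\end{lemma}
\begin{proof}
Suppose $m_{j+1}-\ell_{j+1}\le m_j-\ell_j$, and put $s=b_{j+1}-\ell_{j+1}$. For each $u\in\{e_{j+1},m_{j+1}\}$, the point $m_j-(u-\ell_{j+1})$ lies in $W_j$. By (W), the anchors $\ell_{j+1}$ and $b_{j+1}$ agree there, which says that
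\[
g_j(m_j-u)=g_j(m_j-s-u).
\]
Since $e_{j+1}$ and $m_{j+1}$ disagree at $m_j$, they also disagree at $m_j-s$. But $m_j-s\in[\ell_j,m_j)$, contradicting (W). \qed
\end{proof}

\begin{lemma}\label{lem:sound}
The values in a layout for $\tau$ form a limit run of $\tau$.
\end{lemma}
\begin{proof}
Fix a counter $r$ and a bound $C\ge1$. Zero tests of $r$ are handled by (C1). By Lemma~\ref{lem:window}, all but finitely many $j$ satisfy $|W_j|>2C$ and, in the rigid case, $|W_j|\ge2C+R(q)$ for all $q\le C$. Take such a $j$ with $\tau_j\ne\zero_r$ and $v_{j+1}\le C$. Put
\[
d=y_{j+1}-x_{j+1},\qquad d'=y'_{j+1}-x'_{j+1}.
\]
Both numbers lie in $[0,C]$.

\smallskip\noindent\emph{Step 1: $d=d'$.}
In the breakable case this follows from (C3). In the rigid case, suppose $q=|d-d'|>0$. For $t\in B_j$, put $G(t)=g_j(t-x_{j+1})$ and $G'(t)=g_j(t-x'_{j+1})$. These are admissible words. By (C2), neither $X_j$ nor $Y_j$ meets $W_j$. Hence $G=G'$ on $W_j$, and for $t\in[\ell_j+C,m_j]$ we have
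\[
G(t-d)=g_j(t-y_{j+1})=g_j(t-y'_{j+1})=G'(t-d')=G(t-d').
\]
So $G$ and $G'$ coincide and have period $q$ on $[\ell_j+C,m_j-C]$, an interval with at least $R(q)$ elements. By rigidity, both have period $q$ on $[\ell_j+C,x_j]$. They share their first $q$ letters on this interval, so $G(x_j)=G'(x_j)$. This contradicts $x_j\in X_j$.

It follows from $d=d'$ that
\begin{equation}\label{eq:shift}
t\in X_j\iff t+d\in Y_j\qquad\text{whenever }t,\ t+d\in B_j .
\end{equation}

\noindent\emph{Step 2: $y_j+\delta_j-x_j=d$.}
Let $\hat y=y_j+\delta_j$. We have $\hat y\in Y_j$ and $\hat y>m_j\ge\ell_j+d$. So $\hat y-d$ lies in $B_j$, is at least $\ell_j$, and belongs to $X_j$ by \eqref{eq:shift}. Minimality of $x_j$ gives $x_j+d\le\hat y$. In particular $x_j+d\in B_j$, so $x_j+d\in Y_j$ by \eqref{eq:shift}. Minimality of $\hat y$ gives $\hat y=x_j+d$.

\smallskip\noindent\emph{Step 3: $y'_j+\delta_j-x'_j\le d$.}
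In the breakable case this follows from Step~2 and (C3). In the rigid case, suppose $x'_j+d<y'_j+\delta_j$. Then $x'_j+d\in[x'_j,y'_j]\subseteq B_j$. As $x'_j\in X_j$, we obtain $x'_j+d\in Y_j$ from \eqref{eq:shift}, contradicting (C3).

\smallskip
Together, the three steps give $v_j+\delta_j=d=v_{j+1}$. \qed
\end{proof}

\subsection{From Runs to Layouts}
The windows are constructed forwards in time, and each counter backwards from one of its zero tests to the previous one. In the rigid case, the two intervals of a counter occur once as the first argument of $z(t-u)$ and once as the second. Their distance must therefore be a return time of $z$ in both directions, which is why we need (R2).

\begin{lemma}\label{lem:complete}
If $\tau$ has a run and contains each $\zero_r$ infinitely often, then $\tau$ has a layout.
\end{lemma}
\begin{proof}
Take $z$ from Lemma~\ref{lem:z} and put
\[
D(u,u')=\{t\in\Z\mid z(t-u)\ne z(t-u')\}.
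\]
We choose anchors in $\Z$ that satisfy the conditions with $D$ in place of $D_j$. Afterwards, we let $B_j$ be a finite interval containing the anchors of layer $j$ and their neighbours, and $g_j$ the appropriate factor of $z$. Then $D_j(u,u')=D(u,u')\cap B_j$, and the conditions remain true.

\smallskip\noindent\emph{Windows.}
Choose $\ell_0<b_0<e_0<m_0$ arbitrarily, and suppose that $W_j$ is given. Let $n=m_j-\ell_j$. There are $k\in\Z$ and $s\ge1$ such that
\[
z(i)=z(i-s)\text{ for }i\in[k-n,k),\qquad z(k)\ne z(k-s).
\]
In the breakable case, take $k=0$ and $s=p$. In the rigid case, take $s$ from (R2) for $I=[0,n]$, and let $k$ be the least $i\ge0$ with $z(i)\ne z(i-s)$. It exists by (R1) and exceeds $n$.

Put $e_{j+1}=m_j-k$ and $m_{j+1}=e_{j+1}+s$. This gives the second half of (W). Among the infinitely many $u<e_{j+1}$, two induce the same word $t\mapsto z(t-u)$ on $W_j$. Taking them as $\ell_{j+1}<b_{j+1}$ gives the first half.

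\smallskip\noindent\emph{Counters.}
All windows are now fixed. Fix a counter $r$, and let $v_j$ be its values in the given run. We shall choose $x_j\in\Z$ and $s_j\ge1$, and put
\[
y_j=x_j+v_j,\qquad x'_j=x_j+s_j,\qquad y'_j=y_j+s_j .
\]
Then (C1) holds, and
\begin{equation}\label{eq:honest}
Y_j=X_j+v_{j+1},\qquad y_j+\delta_j=x_j+v_{j+1},\qquad y'_j+\delta_j=x'_j+v_{j+1}.
\end{equation}
Cut the sequence of layers between $j$ and $j+1$ whenever $\tau_j=\zero_r$. The resulting segments are finite, and (C2) and (C3) do not relate different segments. So we treat each segment separately.

In the breakable case, let $s_j=p$, and let $x_j$ be the same number $x$ throughout the segment, chosen larger than all its $m_j$. If $j$ and $j+1$ are in the segment, then $\min X_j=x$ by (B). Together with \eqref{eq:honest}, this gives (C2), and (C3) holds by definition.

In the rigid case, we go backwards through the segment. Whenever $j$ and $j+1$ both belong to it, we ensure, when choosing layer $j+1$, that
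\begin{equation}\label{eq:inv}
X_j\cap[\ell_j-v_{j+1},\,m_j]=\emptyset .
\end{equation}
Once $x_{j+1}$ is fixed, this only asks that $z(i)=z(i-s_{j+1})$ for a finite set of indices $i$. For the last layer of the segment, we can therefore put its first anchor $x$ at $0$ and take its $s$ from (R2).

Suppose that layer $j+1$ has been chosen and that $j$ is in the segment. Let $x_j$ be the least element of $X_j$ that is at least $\ell_j$. It exists by (R1). By \eqref{eq:inv}, we have $x_j>m_j$ and
\begin{equation}\label{eq:gap}
X_j\cap[\ell_j-v_{j+1},\,x_j]=\{x_j\}.
\end{equation}
Together with \eqref{eq:honest}, this gives (C2). Now use (R2) to choose a single $s_j$ such that:
\begin{itemize}
\item $z(i+s_j)=z(i)$ for all $i$ of the form $t-x_{j+1}$ or $t-x'_{j+1}$ with $t\in[x_j-v_{j+1},x_j]$;
\item if $j-1$ is in the segment, $z(i-s_j)=z(i)$ for all $i=t-x_j$ with $t\in[\ell_{j-1}-v_j,m_{j-1}]$.
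\end{itemize}
The second requirement is \eqref{eq:inv} for $j-1$. The first, together with \eqref{eq:gap}, gives $X_j\cap[x'_j-v_{j+1},x'_j]=\{x'_j\}$. By \eqref{eq:honest}, this is (C3). \qed
\end{proof}

\section{Satisfiability}\label{sec:sat}
It remains to describe layouts by formulae. The parameter $L$ will occur only in subformulae $\neg u\Until{L}u$ with $u$ atomic. Such a formula says that the actions up to the next occurrence of $u$ form a word of $L$. Call a formula \emph{basic} if it has the form
\begin{equation}\label{eq:basic}
\iota\;\land\;\Glob\Fin\kappa\;\land\;
\bigwedge_i\Glob(\chi_i\Rightarrow\neg\Next^{c_i}\chi'_i)\;\land\;
\bigwedge_u\Glob\bigl(\hat u\Leftrightarrow(\neg u\Until{L}u)\bigr),
\end{equation}
where $\iota,\kappa,\chi_i,\chi'_i$ are propositional and $u,\hat u$ are atomic. The first three conjuncts can impose any $\omega$-regular condition on a trace, by using fresh propositions to describe an accepting run of a B\"uchi automaton.

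\begin{lemma}\label{lem:formula}
From a program $\mathcal P$, one can compute a basic formula that is satisfiable iff $\mathcal P$ accepts a sequence that has a layout.
\end{lemma}
\begin{proof}
We represent layer $j$ by a \emph{block} of consecutive positions, one for each element of $B_j$ in decreasing order, joined by the action $a$. Propositions mark both ends of the block and record $\tau_j$. The trace starts with block $0$. An arbitrary word $w_j\in\Sigma^+$ leads from the last position of block $j$ to the first position of block $j+1$.

The actions from $t\in B_j$ to $t'\in B_{j+1}$ form the word
$a^{\,t-\min B_j}\,w_j\,a^{\max B_{j+1}-t'}$. By commutativity, this word is in $L$ iff $g_j(t-t')=1$, where
\[
g_j(i)=f_{w_j}(i-\min B_j+\max B_{j+1}).
\]
Thus $g_j$ is a prefix of the line $f_{w_j}$, and is admissible. Conversely, every admissible word is a prefix of a line, so any prescribed $g_j$ is obtained from a suitable $w_j$.

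Each of the twenty kinds of anchor has two propositions, one for even and one for odd blocks. The appropriate one occurs exactly once in each block, and they occur nowhere else. For each such proposition $u$, we include the last conjunct of \eqref{eq:basic}. If $u$ marks the anchor $t'$ of block $j+1$, then at a position $t$ of block $j$ the proposition $\hat u$ holds iff $g_j(t-t')=1$. Hence two anchors of layer $j+1$, marked by $u$ and $u'$, disagree exactly at the positions of block $j$ where $\hat u$ and $\hat u'$ have different truth values.

Conditions (W) and (C1)--(C3) now refer only to the labels in a block and its successor, to the order of positions, and to the fixed offsets $1$ and $p$. They are therefore definable in monadic second-order logic over the trace. So are the block structure, the order of the anchors, and acceptance of $\tau$ by $\mathcal P$. By B\"uchi's theorem, their conjunction is effectively $\omega$-regular, and we impose it by the first three conjuncts of \eqref{eq:basic}. \qed
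\end{proof}

This construction depends on $L$ only through a finite amount of fixed information: the action $a$, the case that applies, and the number $p$. It uses neither $z$ nor $R$, so these need not be computable.

\begin{theorem}\label{thm:sat}
Let $L$ be commutative and not regular. Then satisfiability is $\Pi^0_1$-hard for the basic formulae of LTL[$L$], and for CTL[$L$], CTL$^+$[$L$] and CTL$^*$[$L$].
\end{theorem}
\begin{proof}
Given a two-counter machine $M$, let $\varphi$ be the formula of Lemma~\ref{lem:formula} for the program of Lemma~\ref{lem:program}. If $M$ does not halt, $\varphi$ is satisfiable by Lemma~\ref{lem:complete}. If $M$ halts, $\varphi$ is unsatisfiable by Lemma~\ref{lem:sound}.

For the branching-time logics, replace \eqref{eq:basic} by the CTL[$L$] formula
\begin{align*}
&\iota\;\land\;A\Glob\,A\Fin\kappa\;\land\;\bigwedge_iA\Glob(\chi_i\Rightarrow\neg E\Next^{c_i}\chi'_i)\\
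&\quad\land\;\bigwedge_uA\Glob\Bigl(\bigl(\hat u\Rightarrow A(\neg u\Until{L}u)\bigr)\land\bigl(\neg\hat u\Rightarrow\neg E(\neg u\Until{L}u)\bigr)\Bigr).
\end{align*}
Every path from the initial state of a model of this formula satisfies \eqref{eq:basic}. Conversely, a trace satisfying \eqref{eq:basic}, viewed as a KTS with a single path, is a model of this formula. \qed
\end{proof}

\section{Model Checking}\label{sec:mc}
\begin{theorem}\label{thm:mc}
Let $L$ be commutative and not regular. Then model checking LTL[$L$] and CTL$^*$[$L$] against finite KTS is $\Sigma^0_1$-hard.
\end{theorem}
\begin{proof}
Given a basic formula $\varphi$, take a KTS with one state for each set of its propositions, and with a transition for every action between any two states. After its first step, this KTS can produce any trace. So it satisfies $\neg\Next\varphi$, or equivalently $A\neg\Next\varphi$, iff $\varphi$ is unsatisfiable. \qed
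\end{proof}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:reg}, \ref{thm:sat} and~\ref{thm:mc}. Applying it to constraints on length classifies the discrete metric until operators.

\begin{corollary}
Let $S\subseteq\N$ and $L=\{w\in\Sigma^*\mid |w|\in S\}$. Each of the problems in Theorem~\ref{thm:main} is decidable iff $S$ is ultimately periodic.
\end{corollary}

Ginsburg and Spanier \cite{GS} showed that regularity is decidable for commutative languages given by semilinear sets of letter counts. For these languages, the classification is therefore effective.

\begin{corollary}
Given a Presburger formula over the action counts, one can decide whether the problems in Theorem~\ref{thm:main} are decidable for the language it defines.
\end{corollary}

The lower bounds also apply to languages that merely contain a counting constraint.

\begin{corollary}
Let $L\subseteq\Sigma^*$ be arbitrary. Suppose that $h^{-1}(L)$ is commutative and not regular for some non-erasing morphism $h\colon\Gamma^*\to\Sigma^*$ with $\Gamma$ finite. Then the problems in Theorem~\ref{thm:main} are undecidable for $L$. In particular, this holds if $L\cap w^*$ is not regular for some word $w$.
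\end{corollary}
\begin{proof}
Apply the construction of Lemma~\ref{lem:formula} to $h^{-1}(L)$, and replace each action $c$ of a trace by the word $h(c)$. Mark each original position with its original action. The inserted positions carry no anchors, and the values of the propositions $\hat u$ there are ignored. The $\omega$-regular condition remains $\omega$-regular. At an original position, $\neg u\Until{L}u$ has the value that $\neg u\Until{h^{-1}(L)}u$ had before. We obtain an equisatisfiable basic formula of LTL[$L$], to which the proofs of Theorems~\ref{thm:sat} and~\ref{thm:mc} apply. \qed
\end{proof}

Theorem~\ref{thm:mc} does not extend to CTL[$L$]. Its model checking problem is decidable for deterministic context-free parameters \cite{Axelsson}, and these include the language of words with equally many requests and acknowledgements.

\section{Conclusion and Related Work}
We classified the commutative parameters for which the temporal logics of \cite{Axelsson,GMD} have decidable satisfiability, and those for which LTL and CTL$^*$ have decidable model checking against finite systems. In both cases they are exactly the regular ones. Commutativity cannot simply be dropped, since visibly pushdown parameters are decidable \cite{GMD}. A decidable non-regular parameter must thus depend on the order of actions. We leave open whether the classification also holds over finite traces, where limit runs are not available, and which degrees of undecidability occur.

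Undecidability was previously known for particular kinds of constraints. Alur and Henzinger \cite{AH} showed that discrete real-time logics tolerate congruences but not addition of time values. Linear-time logics become undecidable with Presburger constraints on counts \cite{BEH}, with differences of counts \cite{LMP}, and with a frequency until \cite{BDL}. For dynamic logic, Harel, Pnueli and Stavi \cite{HPS} constructed an undecidable one-letter extension, and \cite{HP,HS} treated explicit exponentially growing sets. These proofs exploit the arithmetic of the constraint at hand. Several give $\Sigma^1_1$-hardness, a stronger lower bound than ours, for their particular constraints. We make no claim about dynamic logic, which has no parameterised until.

The closest results about arbitrary languages concern much stronger formalisms. Zetzsche, Kuske and Lohrey \cite{ZKL} proved that any non-regular language generates the arithmetical hierarchy under Boolean operations and rational transductions. Boja\'nczyk, Kelmendi, Stefa\'nski and Zetzsche \cite{BKSZ} proved that monadic second-order logic becomes undecidable with any non-$\omega$-regular language that has a neutral letter. Neither result needs commutativity. However, both settings allow negation and projection to be nested freely, and allow the language to be applied to words from which positions have been erased. A basic formula only tests whether the actual factor up to the next marker is in $L$, in the manner of the event-predicting clocks of Alur, Fix and Henzinger \cite{AFH}.

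Two of our ingredients have well-known ancestors. Detecting aperiodicity through a long factor with two different continuations goes back to Morse and Hedlund \cite{MH}. Overcoming unreliable storage by repeating a simulation forever is the idea behind the undecidability results of Mayr \cite{Mayr}, Ouaknine and Worrell \cite{OW}, and Demri and Lazi\'c \cite{DL}, and Lemma~\ref{lem:program} adapts it. In those works all errors have the same sign, whereas a limit run may err in either direction.

\end{document}
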